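\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\grad}{\operatorname{grad}}

\title{A Short Convergence Proof for Riemannian \textsc{Amsgrad}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'ecigneul and Ganea bounded the regret of \textsc{Ramsgrad}, an adaptive method for geodesically convex objectives on a product of Riemannian manifolds. Their proof, like its Euclidean counterparts, expands two moving averages over the whole history and compares them term by term. We give a proof that expands neither. By the variance identity, the two quadratic errors of a round combine into one quantity, and this quantity obeys a one-step recursion. Each term of the resulting bound is at most the corresponding original term, and the condition $\beta_1<\sqrt{\beta_2}$ disappears. The argument also avoids a telescoping step of the original proof that fails for non-monotone momentum schedules. As in the original, the projection is taken not to increase distances to feasible points; we show that a weaker property suffices.
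\end{abstract}

\section{Introduction}

Adaptive methods such as \textsc{Adagrad} \citep{duchi}, \textsc{Adam} \citep{kingma} and \textsc{Amsgrad} \citep{reddi} give each coordinate its own learning rate. \citet{bg} carried them over to products of Riemannian manifolds, with one learning rate per factor. Their main result, Theorem~1 of that paper, is a data-dependent regret bound for the Riemannian version of \textsc{Amsgrad}.

Geometry enters its proof through a single cosine inequality. Most of the work goes into the momentum, and is inherited from the Euclidean analysis. We show that this work can be replaced by an elementary identity.

\paragraph{Our contributions.} We \textbf{\textit{(i)}} identify the two choices that lengthen the existing proofs, and \textbf{\textit{(ii)}} prove the theorem without them, for every admissible momentum schedule and with smaller constants. We then \textbf{\textit{(iii)}} obtain, in a few more lines, a bound with no logarithmic factor and the guarantee for \textsc{RadamNc}. The main proof is appendix~\ref{app:main}. Its only lemma is the cosine inequality, which the original paper quotes and which we prove in appendix~\ref{app:lemma}.

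\section{Preliminaries and notations}

\subsection{Differential geometry}

Let $\M=\M_1\times\cdots\times\M_n$ be a product of complete Riemannian manifolds. A superscript $i$ denotes a component in $\M_i$. We write $d$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\exp$ for the distance, metric, norm and exponential map of whichever factor is under discussion.

A set is \textit{geodesically convex} if any two of its points $x,p$ are joined by a unique minimizing geodesic, and this geodesic stays in the set. Parametrized by $[0,1]$, it has initial velocity $\log_x p$, of norm $d(x,p)$. A differentiable, geodesically convex function $f$ satisfies
\begin{equation}\label{eq:convex}
f(x)-f(p)\leq\sum_{i=1}^n\big\langle(\grad f(x))^i,-\log_{x^i}p^i\big\rangle .
\end{equation}
Curvature will appear through the function of \citet{zhang},
\[
\zeta(\kappa,r):=r\sqrt{|\kappa|}\,\coth\big(r\sqrt{|\kappa|}\big),
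\]
with value $1$ when $r\kappa=0$. It is at least $1$, and nondecreasing in $r\geq0$.

\subsection{\textsc{Ramsgrad} and its regret bound}

Consider losses $f_1,\dots,f_T$ and a feasible set $\X=\X_1\times\cdots\times\X_n$, with nearest-point projections $\Pi_i:\M_i\to\X_i$. \textsc{Ramsgrad} starts from $x_1\in\X$, $m_0=\tau_0=0$ and $v_0=\hat v_0=0$. In round $t$ it computes $g_t=\grad f_t(x_t)$ and, for each $i$,
\begin{equation}\label{eq:alg}
\begin{aligned}
m_t^i&=\beta_{1t}\tau_{t-1}^i+(1-\beta_{1t})g_t^i,\\
v_t^i&=\beta_2v_{t-1}^i+(1-\beta_2)\|g_t^i\|^2, &\qquad \hat v_t^i&=\max\{\hat v_{t-1}^i,v_t^i\},\\
x_{t+1}^i&=\Pi_i\Big(\exp_{x_t^i}\big(-\alpha_tm_t^i/\sqrt{\hat v_t^i}\,\big)\Big), & \tau_t^i&=\varphi_t^i(m_t^i).
\end{aligned}
\end{equation}
Here $\varphi_t^i:T_{x_t^i}\M_i\to T_{x_{t+1}^i}\M_i$ is an arbitrary linear isometry. If $\hat v_t^i=0$, all gradients and momenta in factor $i$ have vanished so far, and we use the convention $0/0=0$. Put
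\[
R_T:=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\X}\sum_{t=1}^Tf_t(x),\qquad S_t^i:=\sum_{s=1}^t\|g_s^i\|^2 .
\]

Let $\kappa_i\leq0$ be a lower bound on the sectional curvature of $\M_i$, let $D_\infty$ bound the diameters of the $\X_i$, and set $\zeta_i:=\zeta(\kappa_i,D_\infty)$. For $\alpha_t=\alpha/\sqrt t$, $\beta_{1t}\leq\beta_{11}=\beta_1$ and $\gamma:=\beta_1/\sqrt{\beta_2}<1$, the theorem of \citet{bg} states that
\begin{multline}\label{eq:original}
R_T\leq\frac{\sqrt TD_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^n\sqrt{\hat v_T^i}
+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{i=1}^n\sum_{t=1}^T\beta_{1t}\frac{\sqrt{\hat v_t^i}}{\alpha_t}\\
+\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)^2(1-\gamma)\sqrt{1-\beta_2}}\sum_{i=1}^n\frac{\zeta_i+1}{2}\sqrt{S_T^i}.
\end{multline}

\section{Momentum in regret proofs}\label{sec:momentum}

In this section we look at one factor and omit its index. Write $b_t=\beta_{1t}$, let $w_t=\sqrt{\hat v_t}/\alpha_t$ be the inverse learning rate, and let $d_t$ be the distance from $x_t$ to the comparator.

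\subsection{The difficulty in the usual argument}\label{sec:difficulty}

\paragraph{Solving for the gradient.} The update controls $m_t$, whereas the regret involves $g_t$. The usual response is to substitute $g_t=(m_t-b_t\tau_{t-1})/(1-b_t)$, which produces the sum
\[
\sum_{t=1}^T\frac{w_t}{1-b_t}\,(d_t^2-d_{t+1}^2).
\]
The original proof bounds it by $w_TD_\infty^2/(1-\beta_1)$. This does not follow from $b_t\leq\beta_1$, since the differences have both signs, as \citet{phuong} observed for \textsc{Amsgrad}. For instance, with $w_t=D_\infty=1$, $(b_t)=(\frac12,0,\frac12)$ and $(d_t^2)=(1,0,1,0)$, the sum is $3$ and the proposed bound is $2$. \citet{proofloom} give a similar scalar example.

\paragraph{Expanding the averages.} One must then bound $\sum_t\|m_t\|^2/w_t$. For this, $m_t$ is expanded into transported past gradients and estimated by a weighted Cauchy--Schwarz lemma. Next $v_t$ is expanded, the two expansions are compared term by term, and a double sum is exchanged. The comparison leaves a geometric series of ratio $\gamma$, which is the reason for assuming $\gamma<1$.

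\subsection{One quantity absorbs both errors}

We write $g_t=m_t+b_t(g_t-\tau_{t-1})$ instead. The cosine inequality handles the first summand, with weights $w_t$ that are nondecreasing for every schedule $(b_t)$. Young's inequality handles the second, and we choose its parameter so that the two quadratic errors fit the variance identity
\begin{equation}\label{eq:variance}
\|b\tau+(1-b)g\|^2+b(1-b)\|g-\tau\|^2=b\|\tau\|^2+(1-b)\|g\|^2 .
\end{equation}
This standard identity holds in any inner product space, as one sees by expanding the squares.

Call its common value $q_t$ in round $t$. The left side shows that $q_t$ covers both errors, and in particular that $\|m_t\|^2\leq q_t$. The right side then gives $q_t\leq\beta_1q_{t-1}+\|g_t\|^2$. We divide by $w_t$ and sum \textit{before} using any lower bound on $\hat v_t$. What remains is a sum with no momentum in it, so the two moving averages never have to be compared.

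\section{Convergence guarantees for \textsc{Ramsgrad} and \textsc{RadamNc}}

\paragraph{Assumptions and notations.} We work in the setting of \citet{bg}. Each $\M_i$ is complete, with sectional curvature at least $\kappa_i$. Each $\X_i$ is compact and geodesically convex, of diameter at most $D_\infty$. The losses are differentiable and geodesically convex. The projection is used through the property
\begin{equation}\tag{P}\label{eq:P}
d(\Pi_i y,p)\leq d(y,p)\qquad\text{for } y\in\M_i,\ p\in\X_i .
\end{equation}
\citet[appendix~A]{bg} treat \eqref{eq:P} as given by the definition of the projection, and we read their theorem accordingly. It holds for every closed convex subset of a Hadamard manifold \citep[Proposition~II.2.4]{bh}, and hence in Euclidean space and the Poincar\'e ball. Where positive curvature is present it should be counted as a hypothesis, of their proof and of ours. Proposition~\ref{prop:projection} relaxes it.

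\begin{theorem}[Convergence of \textsc{Ramsgrad}]\label{thm:main}
Suppose that $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, that $0\leq\beta_{1t}\leq\beta_1<1$, and that $0\leq\beta_2<1$. The iterates \eqref{eq:alg} satisfy
\begin{multline}\label{eq:main}
R_T\leq\frac{\sqrt TD_\infty^2}{2\alpha}\sum_{i=1}^n\sqrt{\hat v_T^i}
+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{i=1}^n\sum_{t=1}^T\beta_{1t}\frac{\sqrt{\hat v_t^i}}{\alpha_t}\\
+\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)\sqrt{1-\beta_2}}\sum_{i=1}^n\frac{\zeta_i}{2}\sqrt{S_T^i}.
\end{multline}
In particular, Eq.~\eqref{eq:original} holds whenever $\gamma<1$.
\end{theorem}
\begin{proof}
The proof is in appendix~\ref{app:main}.
\end{proof}

Changing only the last step of the proof gives two further bounds. Recall that \textsc{RadamNc} with $\beta_{2t}=1-1/t$ is the algorithm \eqref{eq:alg} with $\hat v_t^i$ replaced by $S_t^i/t$.

\begin{theorem}[Bounds without a logarithm]\label{thm:nolog}
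\textup{(a)} Theorem~\ref{thm:main} remains true with $2$ in place of $\sqrt{1+\log T}$ in Eq.~\eqref{eq:main}.

\textup{(b)} Suppose that $\alpha_t=\alpha/\sqrt t$, that $\beta_{1t}=\beta_1\lambda^{t-1}$ with $\beta_1,\lambda\in[0,1)$, and that $\|g_t^i\|\leq G_\infty$. Then \textsc{RadamNc} satisfies\footnote{Compare Theorem~2 of \citet{bg}. Its first term is printed with $D_\infty$, but its proof gives $D_\infty^2$.}
\[
R_T\leq\sum_{i=1}^n\Big(\frac{D_\infty^2}{2\alpha}+\frac{\alpha\zeta_i}{1-\beta_1}\Big)\sqrt{S_T^i}
+\frac{\beta_1D_\infty^2G_\infty n}{2\alpha(1-\beta_1)(1-\lambda)^2}.
\]
\end{theorem}
\begin{proof}
The proof is in appendix~\ref{app:nolog}.
\end{proof}

\paragraph{The role of the isometries.} The only property of $\varphi_t^i$ that we need is $\|\tau_t^i\|\leq\|m_t^i\|$. The momentum may therefore also be clipped or reset between rounds.

\paragraph{The role of the projection.} Our bound has $\zeta_i$ where Eq.~\eqref{eq:original} has $\zeta_i+1$. This margin lets us recover the original bound from less than \eqref{eq:P}. The next statement is a supplement, and is not used for the theorems above.

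\begin{proposition}[Relaxing the projection property]\label{prop:projection}
In place of \eqref{eq:P}, suppose that for some $c\geq0$ and every $i$,
\begin{equation}\label{eq:Pc}
d(\Pi_iy,p)^2\leq d(y,p)^2+c\,d(y,\Pi_iy)^2\qquad\text{for } y\in\M_i,\ p\in\X_i .
\end{equation}
Then Eq.~\eqref{eq:main} and the bounds of Theorem~\ref{thm:nolog} hold with $\zeta_i+c$ in place of $\zeta_i$. For $\gamma<1$, Eq.~\eqref{eq:original} holds unchanged if $c\leq1$ or if $\sqrt{1+\log T}\geq2c$. Moreover, a finite $c$ exists whenever, in each $\X_i$, no point lies in the cut locus of another.
\end{proposition}
\begin{proof}
The proof is in appendix~\ref{app:projection}.
\end{proof}

The original argument uses $c=0$. We make no claim about Eq.~\eqref{eq:original} when $c>1$ and $T$ is small.

\section{Related work}

The proof of \citet{bg} adapts that of \citet{reddi}. \citet{phuong} found the telescoping gap in the latter and repaired it for two particular schedules. The revised version of \citet{reddi} allows every schedule, but its first two terms exceed those of Eq.~\eqref{eq:original} by factors of $2$ and $2/(1-\beta_1)$. Both repairs are Euclidean, and both keep the expansion described in section~\ref{sec:difficulty}.

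The most streamlined earlier analysis that we know of is that of \citet{alacaoglu}. It splits the regret into three sums and bounds $\sum_t\|m_t\|^2/w_t$ by a generalized H\"older inequality, still under $\beta_1<\sqrt{\beta_2}$. In Euclidean space it gives sublinear regret with constant momentum, which Eqs.~\eqref{eq:original} and~\eqref{eq:main} do not. However, it needs a nonincreasing schedule, and it compares $\langle m_{t-1},x_t-x_*\rangle$ with $\langle m_{t-1},x_{t-1}-x_*\rangle$. That comparison is lost when an arbitrary isometry acts between rounds. Those authors ask whether their logarithm can be removed without worsening the data dependence. It enters their proof only through $\sum_t\|m_t\|^2/w_t$, so Eqs.~\eqref{eq:Q} and~\eqref{eq:adagrad} below remove it there too. On manifolds, \citet{sakai} analyse a modified \textsc{Ramsgrad} with nonincreasing $\beta_{1t}$. Their bound depends on a uniform gradient bound and a regularization constant, and does not yield Eq.~\eqref{eq:original}.

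Several of our ingredients are borrowed. The weighted telescoping sum is that of \citet{zinkevich}, and Theorem~\ref{thm:nolog} uses the summation inequality of \citet{auer}. Splitting the gradient into the momentum and a remainder appears in the analysis of optimistic \textsc{Amsgrad} by \citet{optimistic}, where the remainder stays in the final bound. The cosine inequality is due to \citet{zhang}. Its link with second derivatives of the squared distance is well known (see, e.g., \citealp{mrp}), and our proof of it uses upper barriers in the manner of \citet{calabi}. Quadratic projection errors in positive curvature were used by \citet{online}; see also \citet{cai}. What we have not seen elsewhere is the use of $q_t$ both to collect the errors of a round and to sum them.

\section{Conclusion}

The regret bound of \textsc{Ramsgrad} follows from the argument for projected gradient descent, together with Young's inequality and the variance identity. This route needs no expansion of the moving averages, no relation between $\beta_1$ and $\beta_2$, and no monotonicity of the momentum schedule. Taking $\M_i=\mathbb R$ gives the same simplification for \textsc{Amsgrad}.

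\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $x_*$ minimize $\sum_tf_t$ over $\X$. Fix a factor, omit its index, and write
\[
b_t=\beta_{1t},\qquad w_t=\sqrt{\hat v_t}/\alpha_t,\qquad u_t=-\log_{x_t}x_*,\qquad d_t=\|u_t\|\leq D_\infty .
\]
By Eq.~\eqref{eq:convex}, it suffices to bound $\sum_t\langle g_t,u_t\rangle$ and add over the factors. The sequence $(w_t)$, with $w_0:=0$, is nondecreasing. Rounds with $w_t=0$ have $g_t=m_t=\tau_{t-1}=0$ and contribute zero throughout.

\medskip\noindent\textit{One round.} Set $q_0:=0$ and, using the variance identity \eqref{eq:variance},
\begin{equation}\label{eq:q}
q_t:=\|m_t\|^2+b_t(1-b_t)\|g_t-\tau_{t-1}\|^2=b_t\|\tau_{t-1}\|^2+(1-b_t)\|g_t\|^2 .
\end{equation}
The cosine inequality (lemma~\ref{lem:cosine} with $h=-m_t/w_t$) and Young's inequality give, respectively,
\begin{align*}
\langle m_t,u_t\rangle&\leq\frac{w_t}{2}(d_t^2-d_{t+1}^2)+\frac{\zeta}{2w_t}\|m_t\|^2,\\
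b_t\langle g_t-\tau_{t-1},u_t\rangle&\leq\frac{b_tw_tD_\infty^2}{2(1-b_t)}+\frac{b_t(1-b_t)}{2w_t}\|g_t-\tau_{t-1}\|^2 .
\end{align*}
The left sides add up to $\langle g_t,u_t\rangle$. Since $\zeta\geq1$ and $b_t\leq\beta_1$,
\begin{equation}\label{eq:round}
\langle g_t,u_t\rangle\leq\frac{w_t}{2}(d_t^2-d_{t+1}^2)+\frac{D_\infty^2}{2(1-\beta_1)}\,b_tw_t+\frac{\zeta}{2}\,\frac{q_t}{w_t}.
\end{equation}

\medskip\noindent\textit{Summing the rounds.} As $(w_t)$ is nondecreasing,
\[
\sum_{t=1}^Tw_t(d_t^2-d_{t+1}^2)\leq\sum_{t=1}^T(w_t-w_{t-1})d_t^2\leq w_TD_\infty^2 .
\]
Next, $\|\tau_{t-1}\|^2=\|m_{t-1}\|^2\leq q_{t-1}$, so Eq.~\eqref{eq:q} gives $q_t\leq\beta_1q_{t-1}+\|g_t\|^2$. Divide by $w_t\geq w_{t-1}$ and sum:
\begin{equation}\label{eq:Q}
Q:=\sum_{t=1}^T\frac{q_t}{w_t}\leq\beta_1Q+\sum_{t=1}^T\frac{\|g_t\|^2}{w_t}.
\end{equation}
Solving for $Q$ and summing Eq.~\eqref{eq:round}, we obtain
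\begin{equation}\label{eq:master}
\sum_{t=1}^T\langle g_t,u_t\rangle\leq\frac{D_\infty^2w_T}{2}+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^Tb_tw_t+\frac{\zeta}{2(1-\beta_1)}\sum_{t=1}^T\frac{\|g_t\|^2}{w_t}.
\end{equation}

\medskip\noindent\textit{The learning rate.} Since $\hat v_t\geq v_t\geq(1-\beta_2)\|g_t\|^2$ and $\sum_{t\leq T}1/t\leq1+\log T$, Cauchy--Schwarz yields
\[
\sum_{t=1}^T\frac{\|g_t\|^2}{w_t}\leq\frac{\alpha}{\sqrt{1-\beta_2}}\sum_{t=1}^T\frac{\|g_t\|}{\sqrt t}\leq\frac{\alpha\sqrt{1+\log T}}{\sqrt{1-\beta_2}}\sqrt{S_T}.
\]
Inserting this in Eq.~\eqref{eq:master} and adding over the factors proves Eq.~\eqref{eq:main}. For $\gamma<1$, each of its three terms is at most the corresponding term of Eq.~\eqref{eq:original}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nolog}}\label{app:nolog}

\begin{proof}
The derivation of Eq.~\eqref{eq:master} used only two facts about $w_t$: it is nondecreasing, and it vanishes only while all gradients so far vanish. That equation therefore holds for both algorithms. If $w_t\geq\mu\sqrt{S_t}$ for some $\mu>0$ and all $t$, then
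\begin{equation}\label{eq:adagrad}
\sum_{t=1}^T\frac{\|g_t\|^2}{w_t}\leq\frac1\mu\sum_{t=1}^T\frac{S_t-S_{t-1}}{\sqrt{S_t}}\leq\frac2\mu\sum_{t=1}^T\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)=\frac2\mu\sqrt{S_T}.
\end{equation}
For (a), we have $t\hat v_t\geq\sum_{s\leq t}v_s\geq(1-\beta_2)S_t$, so we may take $\mu=\sqrt{1-\beta_2}/\alpha$. For (b), $w_t=\sqrt{S_t}/\alpha$, so we may take $\mu=1/\alpha$. In this case also $w_t\leq tG_\infty/\alpha$, whence
\[
\sum_{t=1}^Tb_tw_t\leq\frac{\beta_1G_\infty}{\alpha}\sum_{t\geq1}t\lambda^{t-1}=\frac{\beta_1G_\infty}{\alpha(1-\lambda)^2}.
\]
Substitute in Eq.~\eqref{eq:master} and add over the factors.
\end{proof}

\section{Proof of Proposition~\ref{prop:projection}}\label{app:projection}

\begin{proof}
Fix a factor and omit its index. If $x\in\X$ and $y=\exp_xh$, then $d(y,\Pi y)\leq d(y,x)\leq\|h\|$. Hence Eq.~\eqref{eq:Pc} and the diameter bound give
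\[
d(\Pi y,p)^2\leq\min\{D_\infty,d(y,p)\}^2+c\|h\|^2 .
\]
The last assertion of lemma~\ref{lem:cosine} thus holds with $\zeta+c$ in place of $\zeta$, and this assertion was our only use of \eqref{eq:P}. If $c\leq1$, Eq.~\eqref{eq:original} follows from $\zeta+c\leq\zeta+1$. If $c>1$ and $\sqrt{1+\log T}\geq2c$, it follows from Theorem~\ref{thm:nolog}(a), because $2(\zeta+c)\leq2c(\zeta+1)$.

Under the cut locus condition, $d^2$ is smooth near the compact set $\X\times\X$. So there are $\delta,C>0$ such that, for all $p\in\X$, the function $d(\cdot,p)^2$ is smooth within distance $\delta$ of $\X$, with Hessian of norm at most $2C$. Let $z=\Pi y$ and $r=d(y,z)$. If $r\geq\delta$, then $d(z,p)^2\leq(D_\infty/\delta)^2r^2$. If $r<\delta$, then $\langle\log_zy,\log_zp\rangle\leq0$, since the geodesic from $z$ to $p$ stays in $\X$ and $z$ is nearest to $y$. Taylor's formula along the geodesic from $z$ to $y$ now gives
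\[
d(y,p)^2\geq d(z,p)^2-2\langle\log_zy,\log_zp\rangle-Cr^2\geq d(z,p)^2-Cr^2 .
\]
It suffices to take for $c$ the largest value of $\max\{C,(D_\infty/\delta)^2\}$ over the factors.
\end{proof}

\section{A useful lemma}\label{app:lemma}

The following is a consequence of the cosine inequality of \citet{zhang}, on which the original proof also rests. Truncating the distance at $D_\infty$ allows a short direct proof from the variation formulas for energy \citep[chapter~9]{docarmo}.

\begin{lemma}[Cosine inequality]\label{lem:cosine}
Fix a factor and omit its index. For $x,p\in\X$ and $h\in T_x\M$,
\[
\min\{D_\infty,d(\exp_xh,p)\}^2\leq d(x,p)^2-2\langle h,\log_xp\rangle+\zeta\|h\|^2 .
\]
Under \eqref{eq:P}, the right side therefore bounds $d(\Pi(\exp_xh),p)^2$.
\end{lemma}

\begin{proof}
Let $y(s)=\exp_x(sh)$ and $F(s)=\min\{D_\infty,d(y(s),p)\}^2$. We show that $G(s):=F(s)-\zeta\|h\|^2s^2$ is concave.

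Fix $s$ and put $r=d(y(s),p)$. If $r>D_\infty$, then $F$ is constant near $s$. Otherwise let $\sigma:[0,1]\to\M$ be a minimizing geodesic from $p$ to $y(s)$, and let $H$ be the parallel field along $\sigma$ with $H(1)=y'(s)$. Set $a=r\sqrt{|\kappa|}$ and $j(\theta)=\sinh(a\theta)/\sinh a$, with $j(\theta)=\theta$ if $a=0$. The curve $\sigma_\varepsilon(\theta)=\exp_{\sigma(\theta)}(\varepsilon j(\theta)H(\theta))$ joins $p$ to $y(s+\varepsilon)$. Its energy $E(\varepsilon)=\int_0^1\|\sigma_\varepsilon'\|^2$ is thus a smooth function with $E(\varepsilon)\geq F(s+\varepsilon)$ and $E(0)=F(s)$. The curves $\varepsilon\mapsto\sigma_\varepsilon(\theta)$ are geodesics, so the variation formulas give $E'(0)=2\langle y'(s),\sigma'(1)\rangle$ and, with $\mathrm{Rm}$ the curvature tensor,
\[
\tfrac12E''(0)=\int_0^1\Big(j'^2\|H\|^2-j^2\langle \mathrm{Rm}(H,\sigma')\sigma',H\rangle\Big)
\leq\|h\|^2\int_0^1(j'^2+a^2j^2)=\zeta(\kappa,r)\|h\|^2\leq\zeta\|h\|^2 .
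\]
Here the last integral equals $j(1)j'(1)$, because $j''=a^2j$ and $j(0)=0$.

At every point, then, the continuous function $G$ is touched from above by a smooth function whose second derivative there is nonpositive. This forces concavity. Otherwise, for some small $\eta>0$ and some affine $\ell$, the function $G(s)-\eta s^2-\ell(s)$ would have a local minimum, where the touching function would have second derivative at least $2\eta$.

At $s=0$ we have $r\leq D_\infty$ and $\sigma'(1)=-\log_xp$. Concavity gives
\[
G(1)-G(0)\leq G'_+(0)\leq E'(0)=-2\langle h,\log_xp\rangle,
\]
which is the stated inequality. The last assertion follows from \eqref{eq:P} and the diameter bound on $\X$.
\end{proof}

\end{document}
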